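# Size Limits of 2-D Vehicular Platoons under Imprecise Visual Feedback: Single File versus Echelon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many unicycles with common input limits can follow a leader safely when each sees only the range and bearing of its predecessor, and sensing and actuation suffer worst-case errors of small size $\varepsilon$. The platoon starts from a queue, the leader's heading stays in an unknown sector narrower than a right angle, and the followers have explicit margins in speed, turning rate and camera range. First, consider protocols that do not steer while every predecessor has appeared straight ahead. These include all mirror-symmetric protocols. Their largest safe platoon has order exactly $\varepsilon^{-2}$, even with unlimited memory and communication. We then break this limit. A static protocol without communication, in which each vehicle keeps its predecessor slightly to one side, is safe for $\exp(c/\sqrt\varepsilon)$ vehicles. An offset of order $\varepsilon\log^2N$ suffices for $N$ vehicles, and collisions between all pairs are excluded. Finally, no predecessor-following protocol is safe beyond $\exp(C\varepsilon^{-1}\log(1/\varepsilon))$ vehicles.

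## I. Introduction

Decentralized platoon control aims at guarantees that survive the addition of vehicles. On a line, this is the subject of string stability [2]. Trakas, Bechlioulis and Berger [3] recently obtained size-independent safety under input constraints and exact measurements. In the opposite direction, Farnam and Sarlette [4] ruled out string stability for a broad class of nonlinear controllers on disturbed double-integrator chains.

For motion in the plane, Verginis, Bechlioulis, Dimarogonas and Kyriakopoulos [1] showed that one camera per unicycle suffices to keep range and bearing within envelopes that do not depend on the platoon size. Their measurements are exact, and their proof gives no size-independent bound on the required velocities. Morbidi, Bullo and Prattichizzo [5] include input limits, but their sufficient conditions give each follower a larger speed range than its predecessor. Li, Darbha and Zhou [6], [7] study lateral string stability through linear error models. They show that the predecessor-tracking laws they consider can accumulate errors, and they remedy this by referring every vehicle to a communicated desired path. These works leave open how long a planar platoon of identical, imperfect vehicles can be when it has no absolute reference.

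The answer turns out to depend on a choice that looks harmless: the goal, adopted in [1], of centering the predecessor in the image. A gentle bend can hide within the bearing error and the yaw drift. Successive vehicles can therefore be led onto ever wider meanders, until the last one is too slow to keep up. We show that a small lateral offset, with a matched spacing policy, removes such meanders without detecting them.

Let $\varepsilon$ bound all errors. For a platoon that starts from a queue, a leader whose heading range is less than $\pi/2$, and the margins stated in Section II, the contributions are these:

- A static echelon protocol, identical for all vehicles and free of communication, is safe for $N\le\exp(c/\sqrt\varepsilon)$. It also separates non-successive vehicles (Theorem 1).
- The largest safe size for single-file protocols, centralized ones included, has order exactly $\varepsilon^{-2}$. The obstruction already occurs behind a leader with constant velocity (Theorem 2).
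- Every safe predecessor-following protocol has $N\le\exp(C\varepsilon^{-1}\log(1/\varepsilon))$ (Theorem 3).

Offset formations are classical [8], and Barooah, Mehta and Hespanha [9] showed that front–back asymmetry improves the stability margin of linear platoons. To our knowledge, the effect of left–right asymmetry on the safe size is new. Our tools have several precedents. The use of logarithmically many levels comes from gradient clock synchronization [10], [11], and Theorem 3 adapts the indistinguishability argument of Fan and Lynch [10]. The excursions in our proof are the burstiness of network calculus [12]. The design is motivated by the regularizing effect of convex Hamiltonians under bounded perturbations [13] and by Temple's conservation laws with straight wave curves [14]. No result from these works is needed in the proofs.

Section II formulates the problem. Section III presents and analyzes the protocol. Section IV establishes the size limits, and Section V concludes.

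## II. Problem Statement

Write $e(\theta)=(\cos\theta,\sin\theta)$ and $n(\theta)=(-\sin\theta,\cos\theta)$. The leader has position $p_0\in\mathbb R^2$. Follower $i=1,\dots,N$ has position $p_i$ and heading $\varphi_i$. Its range $d_i$ and bearing $\beta_i$ are defined by
$$r_i:=p_{i-1}-p_i=d_i\,e(\lambda_i),\qquad \lambda_i=\varphi_i+\beta_i,$$
with angles continuous in time. The motion and the camera readings obey
$$
\begin{aligned}
\dot p_i&=(1+w_{i1})\,u_i\,e(\varphi_i+w_{i2}), & \dot\varphi_i&=\omega_i+w_{i3},\\
\hat d_i&=d_i+w_{i4}, & \hat\beta_i&=\beta_i+w_{i5}.
\end{aligned}\tag{1}
$$
The errors $w_{ij}(t)$ are arbitrary measurable functions with $|w_{ij}|\le\varepsilon$. They represent wheel slip, side slip, yaw drift and camera errors. Setting them to zero gives the model of [1]. The commands are limited by
$$|u_i|\le V,\qquad|\omega_i|\le\Omega,\tag{2}$$
and the collision and visibility constraints are
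$$d_{\rm col}<d_i<d_{\rm con},\qquad|\beta_i|<\beta_{\rm con}.\tag{3}$$
We choose the unit of length so that $d_{\rm con}=1$.

**Assumption A1.** The leader satisfies $\dot p_0=v_0e(\varphi_0)$, where $v_0(t)\in[0,V_0]$ and $\varphi_0(t)\in[0,\Theta]$ are measurable.

**Assumption A2.** Initially $d_i(0)=d_*$, $\beta_i(0)=0$ and $\varphi_i(0)\in[0,\Theta]$ for every follower.

**Assumption A3.** The data satisfy $0\le\Theta<\pi/2$, $0<\beta_{\rm con}<\pi/2$ and
$$0<V_0<V\cos\Theta,\qquad 0<d_{\rm col}<d_*<\cos\Theta,\qquad \Omega\, d_{\rm col}>2V.$$

The leader may thus stop, restart and turn abruptly within its sector. The followers do not know the orientation of that sector.

A *protocol* is a map from measurable readings to measurable commands satisfying (2), such that the commands on $[0,t)$ depend only on the readings on $[0,t)$. It may depend on $N$, $\varepsilon$ and the data. An *execution* is a closed-loop solution of (1) under A1 and A2, stopped if (3) fails. The protocol is *safe* if no execution is ever stopped. We distinguish two classes.

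- A protocol is *predecessor-following* if the commands of vehicle $i$ depend only on the readings of vehicles $1,\dots,i$.
- A protocol is *single-file* if all $\omega_i$ vanish on $[0,t)$ whenever all $\hat\beta_i$ vanish on $[0,t)$. It may be centralized.

The steering law of [1] is single-file. So is every mirror-symmetric protocol, meaning one in which negating all bearing readings negates all turning commands.

Below, $c,C,C_0,\dots$ are positive constants that depend only on the data in A3 and on fixed design parameters. They never depend on $N$, $\varepsilon$, time, or the offset $b$ introduced next. We always take $\varepsilon>0$ smaller than such a constant.

## III. Control Design

Each follower will keep its predecessor at a lateral distance $b>0$ to its left. Define
$$a_i=\sqrt{d_i^2-b^2},\qquad\theta_i=\lambda_i-\arcsin(b/d_i),$$
so that
$$r_i=a_i\,e(\theta_i)+b\,n(\theta_i).\tag{4}$$
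Here $\theta_i$ is the desired heading and $a_i$ is the longitudinal gap.

The motivation is geometric. Each path becomes approximately a parallel curve of the preceding one. Repeated offsetting moves a curve like a wavefront, and a wavefront flattens its wrinkles without measuring its curvature. The offset also couples turning to speed, and the spacing policy is chosen to match that coupling.

### A. Decentralized Control Protocol

**Step I.** *Choose $d_*<D_0<D_1<\cos\Theta$ and define the spacing policy*
$$
A(v)=\begin{cases}D_0+(D_1-D_0)\,v/V_0,&0\le v\le V_0,\\[3pt]
\big(D_1v+b\sqrt{v^2-V_0^2}\big)/V_0,&V_0\le v\le V.\end{cases}\tag{5}
$$
*Let $U=A^{-1}$ on $[D_0,A(V)]$, with $U=0$ below this interval and $U=V$ above it.*

**Step II.** *With $\operatorname{sat}$ denoting saturation to $[-1,1]$, apply*
$$
u_i=U\Big(\sqrt{\hat d_i^2-b^2}\Big),\qquad
\omega_i=\Omega\operatorname{sat}\Big(\frac{\hat\beta_i-\arcsin(b/\hat d_i)}{\varepsilon}\Big).\tag{6}
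$$

*Remark 1.* The protocol uses only the vehicle's own current readings, respects (2), and never commands reverse motion. The function $U$ is Lipschitz with constant $V_0/(D_1-D_0)$. Hence, for given errors, the closed loop has a unique solution for as long as (3) holds. Above the speed $V_0$, policy (5) is a constant time headway plus a correction proportional to $b$.

### B. Stability Analysis

**Theorem 1.** *Let A1–A3 hold, and fix $D_0,D_1$ and a tolerance $\gamma>0$. There are constants $b_0,C_0>0$ such that, if $N\ge2$ and*
$$C_0\,\varepsilon\log^2N\le b\le b_0,\tag{7}$$
*then protocol (5)–(6) is safe. Moreover, for all $t\ge0$ and $0\le j<i\le N$,*
$$|p_i-p_j|\ge d_*,\qquad|\beta_i|\le\pi b/d_*,\qquad-\gamma\le\varphi_i\le\Theta+\gamma.\tag{8}$$
*In particular, the protocol with $b=b_0$ is safe for all $N\le\exp(c/\sqrt\varepsilon)$.*

*Proof.* Fix $\eta\in(0,\gamma/4]$ such that
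$$\Theta+10\eta<\pi/2,\qquad V_0<V\cos(\Theta+10\eta),\qquad D_1<\cos(\Theta+10\eta).\tag{9}$$
By decreasing $b_0$ and increasing $C_0$, we can make $b$, $\varepsilon$ and $\varepsilon/b$ as small as needed. In particular, we assume $4\varepsilon\le b$ and $\arcsin(b/d_{\rm col})\le\eta$.

The proof has four phases. Phase A treats the heading loop. Phase B gives a general inequality for the propagation of excursions along the platoon. Phase C verifies its hypotheses, and Phase D excludes a first violation of the bounds.

***Phase A.*** Consider times up to which all $d_i$ lie in $[d_{\rm col},1]$, and put
$$\zeta_i=\theta_i-\varphi_i=\beta_i-\arcsin(b/d_i).$$
For small $b$, the numerator in (6) differs from $\zeta_i$ by at most $2\varepsilon$. Hence $\omega_i=\Omega\operatorname{sign}\zeta_i$ when $|\zeta_i|\ge3\varepsilon$. Differentiating $n(\theta_i)\cdot r_i=b$ gives
$$|\dot\theta_i|=\frac{|n(\theta_i)\cdot\dot r_i|}{a_i}\le\frac{2(1+\varepsilon)V}{\sqrt{d_{\rm col}^2-b^2}}.$$
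With $\Omega_1=(\Omega-2V/d_{\rm col})/2>0$, we may therefore assume $|\dot\theta_i|+\varepsilon\le\Omega-\Omega_1$. It follows that
$$|\zeta_i(t)|\le\max\{3\varepsilon,\ \arcsin(b/d_*)-\Omega_1t\}.\tag{10}$$
Thus $|\beta_i|\le2\arcsin(b/d_{\rm col})<\beta_{\rm con}$ for small $b$, and the bearing constraint cannot be the first to fail.

Set $t_0=\arcsin(b/d_*)/\Omega_1$ and $D=(d_*+D_0)/2$. For small $\varepsilon$, we have $u_i=0$ whenever $d_i\le D$. For small $b$, we have $V_0t_0<D-d_*$, so the followers only turn on the spot during $[0,t_0]$. The sector of directions $[0,\Theta]$ is convex and acute. Hence A1 and A2 give
$$d_*\le d_i\le D,\qquad-\eta\le\theta_i\le\Theta\qquad\text{on }[0,t_0].\tag{11}$$

We will prove that, for all followers and all times,
$$d_{\rm col}<d_i<1,\qquad-3\eta<\theta_i<\Theta+3\eta.\tag{12}$$
Let $T>t_0$ be any time such that the non-strict form of (12) holds on $[0,T]$. By continuity, it suffices to prove the strict form on $[t_0,T]$. We work on that interval from now on.

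By (10) and the Lipschitz bound on $U$, almost everywhere
$$\dot p_i=v_ie(\chi_i),\quad v_i\ge0,\quad|\chi_i-\theta_i|\le4\varepsilon,\quad|\dot p_i-U(a_i)e(\theta_i)|\le C_1\varepsilon.\tag{13}$$
All velocities, including the leader's, and all vectors $r_i$ therefore belong to the cone
$$\mathcal C=\{ve(\chi):v\ge0,\ -4\eta\le\chi\le\Theta+4\eta\}.$$
Any two vectors in $\mathcal C$ have a nonnegative inner product. When $d_i<D$, follower $i$ does not translate, so $\dot d_i=e(\lambda_i)\cdot\dot p_{i-1}\ge0$. Hence $d_i\ge d_*$. Since $p_j-p_i=r_{j+1}+\dots+r_i$, we obtain
$$|p_i-p_j|\ge d_*\qquad(j<i).\tag{14}$$

***Phase B.*** For an affine function $\ell(z)=q\cdot z-k$ of the velocity, define the *excursions*
$$Y_i(\ell)=\max_{t_0\le s\le t\le T}\int_s^t\ell(\dot p_i),\qquad Y(\ell)=\max_{0\le i\le N}Y_i(\ell).$$
Successive vehicles are related by the identity
$$\int_s^t\ell(\dot p_{i-1})=\int_s^t\ell(\dot p_i)+q\cdot r_i(t)-q\cdot r_i(s).\tag{15}$$
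We use two notions of threshold, each required for every follower and almost every time:

- $m$ is a *lower threshold* of $\ell$ if $q\cdot r_i<m$ implies $\ell(\dot p_i)\le0$.
- $M$ is an *upper threshold* of $\ell$ if $q\cdot r_i>M$ implies $\ell(\dot p_i)\ge0$, and in addition $q\cdot r_i(t_0)\le M$.

A lower threshold may be decreased and an upper threshold increased. Multiplying $\ell$ by a positive number multiplies its thresholds by that number.

**Lemma 1.** *For $j=1,2$, let $\ell_j(z)=q_j\cdot z-k_j$ have lower and upper thresholds $m_j\le M_j$, and let $Y_0(\ell_j)=0$.*

*(a) We have $Y(\ell_1)\le N(M_1-m_1)$ and $q_1\cdot r_i\le M_1+Y(\ell_1)$.*

*(b) Suppose $\ell_2\le\ell_1$ on $\mathcal C$. If $\ell_1+\ell_2$ has either the lower threshold $M_1+M_2$ or the upper threshold $m_1+m_2$, then*
$$Y(\ell_2)\le\tfrac12Y(\ell_1).$$

*Proof of Lemma 1.* (a) Suppose $Y_i(\ell_1)>0$, and choose a maximizing pair $s<t$ with the smallest sum. If $q_1\cdot r_i(t)<m_1$, then by continuity of $r_i$ the integrand is nonpositive just before $t$. We could then decrease $t$ without loss. If $q_1\cdot r_i(s)>M_1$, then $s>t_0$ and the integrand is nonnegative just before $s$. We could then decrease $s$ without loss. Both cases contradict the choice of the pair. So (15) gives
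$$Y_i(\ell_1)\le Y_{i-1}(\ell_1)+M_1-m_1.$$
This also holds when $Y_i(\ell_1)=0$, and the first claim follows.

If $q_1\cdot r_i(t)>M_1$, let $s<t$ be the last earlier time at which equality holds. Then $\ell_1(\dot p_i)\ge0$ almost everywhere on $(s,t)$, and (15) gives $q_1\cdot r_i(t)-M_1\le Y_{i-1}(\ell_1)$.

(b) Under the first alternative, use two intervals with a common end:
$$P_i=\max_{t_0\le s_1,s_2\le t\le T}\Big(\int_{s_1}^t\ell_1(\dot p_i)+\int_{s_2}^t\ell_2(\dot p_i)\Big).$$
Suppose $P_i>Y(\ell_1)$, and take a maximizing triple with the smallest sum. Both intervals have positive length, because $Y(\ell_2)\le Y(\ell_1)$. Moving one time at a time, as in (a), gives
$$(q_1+q_2)\cdot r_i(t)\ge M_1+M_2,\qquad q_j\cdot r_i(s_j)\le M_j.$$
By (15), $P_{i-1}\ge P_i$.

Under the second alternative, define $P_i$ using two intervals $[s,t_1]$ and $[s,t_2]$ with a common start. If $P_i>Y(\ell_1)$, a maximizing triple with the smallest sum satisfies, for the same reasons,
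$$q_j\cdot r_i(t_j)\ge m_j,\qquad(q_1+q_2)\cdot r_i(s)\le m_1+m_2.$$
Again (15) gives $P_{i-1}\ge P_i$.

In both cases $P_0=0$ and $P_i\le\max\{P_{i-1},Y(\ell_1)\}$, so $P_i\le Y(\ell_1)$ for every $i$. Taking both intervals equal to one that attains $Y_i(\ell_2)$ shows that $P_i\ge2Y_i(\ell_2)$. $\square$

***Phase C.*** For $\xi\in[\eta,2\eta]$, consider the three families
$$\ell^+_\xi(z)=n(\Theta+\xi)\cdot z,\qquad \ell^-_\xi(z)=-n(-\xi)\cdot z,\qquad \ell^0_\xi(z)=e(-4\eta-\xi)\cdot z-V_0.$$
At $z=ve(\chi)$ their values are
$$v\sin(\chi-\Theta-\xi),\qquad-v\sin(\chi+\xi),\qquad v\cos(\chi+4\eta+\xi)-V_0.$$
By (9), each family is nonincreasing in $\xi$ on $\mathcal C$. By A1, each member is nonpositive at the leader's velocity, so $Y_0=0$. We now find thresholds with a tolerance $\delta=C_2\varepsilon$, where $C_2\ge4$.

*The heading families.* For $\psi\in[-2\eta,\Theta+2\eta]$,
$$n(\psi)\cdot r_i-b=d_i\big[\sin(\lambda_i-\psi)-\sin(\lambda_i-\theta_i)\big].$$
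Both angles lie in $(-\pi/2,\pi/2)$. The expression therefore has the sign of $\theta_i-\psi$ and modulus at most $|\theta_i-\psi|$. If its modulus exceeds $\delta$, then (13) shows that $n(\psi)\cdot\dot p_i=v_i\sin(\chi_i-\psi)$ is zero or has the same sign. Together with the initial bounds (11), this proves that
$$\ell^+_\xi\text{ has thresholds }b-\delta,\ b+\delta;\qquad\ell^-_\xi\text{ has thresholds }-b-\delta,\ -b+\delta.\tag{16}$$

*The speed family.* Let $\psi=-4\eta-\xi$ and $1\le\rho\le1/\cos\eta$, and consider the more general function $\ell(z)=e(\psi)\cdot z-\rho V_0$. Put
$$\alpha=\theta_i-\psi\in[2\eta,\Theta+9\eta],\qquad v^*=\rho V_0/\cos\alpha.$$
Equations (13), (4) and (5) yield
$$\big|\ell(\dot p_i)-(U(a_i)-v^*)\cos\alpha\big|\le C_1\varepsilon,\tag{17}$$
$$e(\psi)\cdot r_i=a_i\cos\alpha-b\sin\alpha=(a_i-A(v^*))\cos\alpha+H,\tag{18}$$
where
$$H=\rho D_1+b\Big(\sqrt{\rho^2-1+\sin^2\alpha}-\sin\alpha\Big).$$
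The speed $v^*$ lies in $[V_0/\cos2\eta,\ V_0/\cos(\Theta+10\eta)]$, a compact subinterval of $(V_0,V)$. On a fixed neighborhood of it, $A$ has a Lipschitz constant $L$ that is independent of $b\le1$.

Set $\sigma=C_1\varepsilon/\cos(\Theta+9\eta)$, and choose $C_2$ so that $\delta\ge L\sigma$. If $e(\psi)\cdot r_i>H+\delta$, then (18) gives $a_i>A(v^*+\sigma)$, and (17) gives $\ell(\dot p_i)\ge0$. Likewise, $e(\psi)\cdot r_i<H-\delta$ gives $a_i<A(v^*-\sigma)$ and $\ell(\dot p_i)\le0$.

For $\rho=1$ we have $H=D_1$ for every $\alpha$. This cancellation is the reason for the form of (5). Since also $e(\psi)\cdot r_i(t_0)\le D<D_1$,
$$\ell^0_\xi\text{ has thresholds }D_1-\delta,\ D_1+\delta.\tag{19}$$
For general $\rho$, the function $y\mapsto\sqrt{\rho^2-1+y^2}-y$ is nonincreasing. Evaluating it at $y=1$ shows that
$$e(\psi)\cdot z-\rho V_0\text{ has the lower threshold }\rho D_1+b(\rho-1)-\delta.\tag{20}$$

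*Sums of neighboring members.* Let $K=\lceil\log_2N\rceil$ and $\Delta=\eta/(2K)$. For large $C_0$, condition (7) gives
$$b(1-\cos\Delta)\ge\frac{b\eta^2}{12K^2}\ge2\delta.\tag{21}$$
If $\xi\pm\Delta\in[\eta,2\eta]$, then
$$\ell^\pm_{\xi-\Delta}+\ell^\pm_{\xi+\Delta}=2\cos\Delta\;\ell^\pm_\xi,$$
$$(\ell^0_{\xi-\Delta}+\ell^0_{\xi+\Delta})(z)=2\cos\Delta\,\Big(e(-4\eta-\xi)\cdot z-\frac{V_0}{\cos\Delta}\Big).$$
Apply (16), then (20) with $\rho=1/\cos\Delta$, and use (21):

- The sum in the family $\ell^+$ has the upper threshold $2(b+\delta)\cos\Delta\le2(b-\delta)$.
- The sum in the family $\ell^-$ has the lower threshold $-2(b+\delta)\cos\Delta\ge2(-b+\delta)$.
- The sum in the family $\ell^0$ has the lower threshold $2D_1+2b(1-\cos\Delta)-2\delta\ge2(D_1+\delta)$.

Lemma 1(b) therefore applies in each family, and $Y(\ell_{\xi+\Delta})\le\frac12Y(\ell_{\xi-\Delta})$.

***Phase D.*** In each family, Lemma 1(a) gives $Y(\ell_\eta)\le2\delta N$. After $K$ steps of length $2\Delta$,
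$$Y(\ell_{2\eta})\le2^{-K}\,2\delta N\le2\delta.$$
The second claim of Lemma 1(a) now yields
$$n(\Theta+2\eta)\cdot r_i\le b+3\delta,\qquad n(-2\eta)\cdot r_i\ge b-3\delta,\qquad e(-6\eta)\cdot r_i\le D_1+3\delta.$$
If $\theta_i=\Theta+3\eta$ or $\theta_i=-3\eta$, then (4) and the first or second inequality give $a_i\sin\eta\le b+3\delta$. This is impossible for small $b$ and $\varepsilon$, since $a_i\ge d_{\rm col}/2$.

Since $\lambda_i+6\eta\in[3\eta,\Theta+10\eta]$, the third inequality and (9) give, for small $\varepsilon$,
$$d_i\le\frac{D_1+3\delta}{\cos(\Theta+10\eta)}<1.$$
Also $d_i\ge d_*>d_{\rm col}$ by (14). So (12) holds strictly on $[t_0,T]$. None of the smallness requirements involved $T$ or $N$. Hence (12) holds for all time, and the protocol is safe.

Finally, (10) gives $|\zeta_i|\le\arcsin(b/d_*)\le\eta$. Together with (12) and (14), this proves (8). $\blacksquare$

*Remark 2.* With the smallest offset allowed by (7), the bearings are $O(\varepsilon\log^2N)$. The centering objective of [1] is thus met to within a factor $O(\log^2N)$ of the camera accuracy. The spacing, however, depends on speed, and the formation spreads sideways. The theorem does not confine the platoon to a lane of fixed width.

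## IV. Limits on the Platoon Size

In this section, $\kappa=\varepsilon d_{\rm col}/8$. Both impossibility results use only the *straight run*
$$p_0(t)=(V_0t,0),\qquad p_i(0)=(-id_*,0),\qquad\varphi_i(0)=0.$$
They therefore hold even if the leader's motion is known in advance. We write $p_i=(x_i,y_i)$.

### A. Single-File Protocols

**Theorem 2.** *Let A1–A3 hold.*

*(a) If $N\ge C\varepsilon^{-2}$, no single-file protocol is safe. It fails on the straight run, with $w_{i1}=w_{i2}=0$.*

*(b) If $N\le c\varepsilon^{-2}$, there is a safe, static single-file protocol without communication. This part allows reverse motion and does not need the restriction on the leader's heading.*

*Proof.* (a) Set $S=2V/V_0$ and $k=S/(N\kappa)$, and define the tracks
$$f_i(x)=\begin{cases}0,&x\le0,\\ i\kappa(1-\cos kx),&x\ge0.\end{cases}$$
They are continuously differentiable, with $|f_i-f_{i-1}|\le2\kappa$ and $|f_i''|\le\mu:=S^2/(N\kappa)$ almost everywhere. If $N\ge8S^2\max\{2,V\}/(d_{\rm col}\varepsilon^2)$, then $\mu\le\varepsilon/\max\{2,V\}$.

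Feed the protocol the bearing readings $\hat\beta_i=0$, together with the true ranges sampled and held with period $\varepsilon/(2V)$. Causality determines the commands on each successive sampling interval, and all $\omega_i$ vanish. Move vehicle $i$ along the graph of $f_i$ with signed speed $u_i$ and heading $\arctan f_i'(x_i)$.

We check that this is an execution for as long as (3) holds. The range error is at most $\varepsilon$, since $|\dot d_i|\le2V$. The required yaw drift is at most $\mu V\le\varepsilon$. Moreover,
$$d_i\sin\beta_i=\cos\varphi_i\,\big[f_{i-1}(x_{i-1})-f_i(x_i)-f_i'(x_i)(x_{i-1}-x_i)\big].$$
Taylor's formula gives
$$|\sin\beta_i|\le2\kappa/d_i+\mu d_i/2\le\varepsilon/2.$$
Thus $|\beta_i|\le\pi\varepsilon/4$, and the reading $\hat\beta_i=0$ is admissible.

If (3) held forever, then $x_N(t)\ge V_0t-N$. The length of the last track over $[0,X]$ is at least $\int_0^X|f_N'|=2SX/\pi-O(1)$ as $X\to\infty$. The speed limit would then imply $Vt\ge4Vt/\pi-O(1)$, which is false for large $t$.

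(b) Fix $h>0$ with $hV<\min\{d_*-d_{\rm col},1-d_*\}$. With the dead zone $Z(x)=\operatorname{sign}(x)\max\{|x|-\varepsilon,0\}$, apply
$$u_i=V\operatorname{sat}\Big(\frac{Z(\hat d_i-d_*)}{hV}\Big),\qquad\omega_i=\Omega\operatorname{sat}(\hat\beta_i/\varepsilon).$$
Let $E_i=|d_i-d_*|$, and consider times up to which all $E_i\le hV$. As in Phase A, $|\dot\lambda_i|+\varepsilon<\Omega$, so $|\beta_i|\le2\varepsilon$.

The command $u_i$ is zero or has the sign of $d_i-d_*$, and $E_i-2\varepsilon\le h|u_i|\le E_i$. Consequently $|\dot p_i|=E_i/h+\nu_i$ with $|\nu_i|\le C\varepsilon$, and almost everywhere
$$\dot E_i\le|\dot p_{i-1}|-|\dot p_i|\cos3\varepsilon.$$
Put $F_i=E_i-hV_0$ for $i\ge1$, and $F_0=\nu_0=0$. Then $F_i(0)\le0$ and
$$\dot F_i\le(F_{i-1}-F_i)/h+\nu_{i-1}-\nu_i+C\varepsilon^2.$$
Let $g_m(t)=\exp(-t/h)(t/h)^m/m!$. Successive integration gives
$$F_i(t)\le\sum_{j=1}^i\int_0^tg_{i-j}(t-s)\big[\nu_{j-1}(s)-\nu_j(s)+C\varepsilon^2\big]\,ds.$$
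Each $g_m$ has integral $h$. After collecting terms, the kernel multiplying $\nu_j$ is $g_{m-1}-g_m=h\dot g_m$, where $m=i-j$ and $g_{-1}=0$. Its $L^1$ norm is $h$ for $m=0$. For $m\ge1$, unimodality and Stirling's bound show that the norm is $2h\max g_m\le h/\sqrt m$. Hence
$$E_i\le hV_0+C\big(\varepsilon\sqrt N+\varepsilon^2N\big).$$
For $N\le c\varepsilon^{-2}$, the right side is less than $hV$. No $E_i$ can reach $hV$, and (3) holds for all time. $\blacksquare$

*Remark 3.* Part (a) also defeats protocol (6) when $b\le\kappa$. Indeed, the reading $\hat\beta_i=\arcsin(b/\hat d_i)\le\pi\varepsilon/16$ is admissible in the same construction and gives $\omega_i=0$. Thus, for $C\varepsilon^{-2}\le N\le\exp(c/\sqrt\varepsilon)$, the smallest offset that makes (6) safe lies between $c\varepsilon$ and $C\varepsilon\log^2N$.

### B. Arbitrary Predecessor-Following Protocols

**Theorem 3.** *Under A1–A3, every safe predecessor-following protocol has*
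$$N\le\exp\big(C\varepsilon^{-1}\log(1/\varepsilon)\big).$$

*Proof.* Let $\Lambda=\lceil16/\kappa\rceil$, and let $J$ be the least integer with $(1+\kappa/2)^JV_0\ge3V$. Then $J\le C/\varepsilon$. Suppose that the protocol is safe and $N\ge\Lambda^J$. Define
$$L_j=\Lambda^{J-j},\qquad i_0=0,\qquad i_{j+1}=i_j+2L_{j+1},$$
so that $i_J\le N$.

Any closed-loop solution for the first $i$ followers has a *quiet extension* to all $N$. In it, the remaining vehicles have no actuation errors. Their readings are the true values, sampled and held so frequently that the reading errors are at most $\varepsilon/2$. This is possible because ranges and bearings have bounded rates under (3). The first $i$ followers are unaffected, and by safety the extension is never stopped.

We claim that for each $j\le J$ there are an execution of the straight run and a time interval $I_j\subset[N/V_0,\infty)$ over which $x_{i_j}$ increases by an amount $X_j$ satisfying
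$$X_j\ge L_j,\qquad X_j/|I_j|\ge(1+\kappa/2)^jV_0.\tag{22}$$
For $j=0$, the leader provides such an interval.

Assume (22) for some $j<J$. Put $i=i_j$ and $m=2L_{j+1}$, and replace the vehicles behind $i$ by the quiet extension. Every gap is less than $1$, so over $I_j$ the coordinate $x_{i+m}$ increases by
$$X'\ge X_j-2m\ge(1-\kappa/4)X_j\ge m.$$
Divide this advance into $\lceil X'/m\rceil$ equal parts, using first hitting times. Each part has length in $[m/2,m]$, and one is covered at an average rate of at least $X'/|I_j|$. Call its time interval $I_{j+1}$ and its starting abscissa $x^*$. Since $x_{i+m}(t)\ge V_0t-N$, we have $x^*\ge0$.

For $l=0,\dots,m$, define
$$\Phi_l(x,y)=\Big(x+\frac{\kappa l}{m}\min\big\{\max\{x-x^*,0\},\,m\big\},\ y\Big).$$
Replace $p_{i+l}$ by $\Phi_l(p_{i+l})$ at all times, keeping headings, readings and commands unchanged. Vehicle $i$ and the initial configuration are not moved.

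Each $\Phi_l-\mathrm{id}$ is $\kappa$-Lipschitz. A velocity therefore changes by at most $\kappa$ times its length, which admissible wheel slip and side slip can produce. Also $|\Phi_l-\Phi_{l-1}|\le\kappa$, so each gap vector changes by at most $2\kappa$. Its length and direction change by at most $\varepsilon/2$, and the old readings remain admissible.

We have thus obtained another closed-loop solution for the first $i+m$ followers, which we extend quietly. In it, the advance over $I_{j+1}$ is multiplied by $1+\kappa$. Since $(1+\kappa)(1-\kappa/4)\ge1+\kappa/2$, this proves (22) for $j+1$.

At $j=J$, some vehicle has an average speed of at least $3V$, contradicting (1) and (2). Hence $N<\Lambda^J$. $\blacksquare$

## V. Conclusions

Under A1–A3 and worst-case errors of size $\varepsilon$, centering the predecessor limits a camera-guided platoon to order $\varepsilon^{-2}$ vehicles, whatever memory or communication is available. A small one-sided offset and a matched spacing policy raise this to $\exp(c/\sqrt\varepsilon)$ using a static local law. No predecessor-following protocol removes the dependence on size entirely.

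The results are asymptotic, and the constants have not been optimized. Two questions remain open. The first is the true order of the logarithm of the largest safe size for predecessor-following protocols, which lies between $\varepsilon^{-1/2}$ and $\varepsilon^{-1}\log(1/\varepsilon)$. The second is whether a superpolynomial size is possible behind a leader that turns without restriction.
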